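# How Much Curvature Must Be Stored? A Time–Memory–Delay Trade-off for Split-Client Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In split-client optimization, a fast gradient client is assisted by a curvature client that needs $\tau$ time units to deliver a factorized Hessian. The usual speedups over cubic Newton assume that the fast client holds a $d\times d$ matrix. We study what remains when it holds only $M\ge d$ bits. For an $L$-Lipschitz Hessian, initial gap $F_0$ and target gradient norm $\varepsilon$, put $N=\sqrt L F_0\varepsilon^{-3/2}$ and $m=\min\{\tau,\lceil d^2/M\rceil\}$. When $\tau\le d$ and $(\tau/m)^{2/3}\lesssim N\lesssim d/\log^2d$, every randomized method needs time $\widetilde\Omega((\tau m^2)^{1/3}N)$, even with exact gradients and Hessian–vector products. The same bound holds when products are taken exactly with a fixed-point Hessian of word length $w\gtrsim\log^2d$. For that oracle and $M\gtrsim wd$, a deterministic method attains the bound up to factors polynomial in $w$. Time counts oracle calls, and local computation is free.

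## 1 Introduction

Cubic Newton finds an $\varepsilon$-stationary point in $O(N)$ steps, where $N=\sqrt LF_0\varepsilon^{-3/2}$ (Nesterov & Polyak, 2006). If forming and factorizing a Hessian takes as long as $\tau$ gradients, its running time is $O(\tau N)$. Chayti & Jaggi (2025) assign this work to a separate client and obtain $O(\sqrt\tau N)$. Acceleration lowers the factor to $\tau^{1/3}$ (Adil et al., 2025; Chen et al., 2026), which is optimal for $\tau\le d$ (Wu et al., 2026).

These gains come from reusing a dense factorization, and that is what confines the approach to moderate dimensions. Chayti and Jaggi experiment with L-BFGS and low-rank curvature, and list scalability and communication between devices as open directions. Behind these lies one question: *how much of the speedup survives when the gradient client cannot store the Hessian?*

We answer it without restricting how curvature is represented. Let the gradient client have $M$ bits, and let $m=\min\{\tau,\lceil d^2/M\rceil\}$ with $\tau\le d$. There are three **contributions**.

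1. **A lower bound for all methods.** For $M\ge d$ and $(\tau/m)^{2/3}\lesssim N\lesssim d/\log^2d$, time $\widetilde\Omega((\tau m^2)^{1/3}N)$ is necessary. The curvature client may have unlimited memory and choose the stored bits arbitrarily.
2. **A compressed factorization.** Every positive definite fixed-point matrix with a condition number of $O(1)$ words has a summary of $O(d^2/h)$ words that solves linear systems in $O(h)$ exact products, for any $1\le h\le d$. No spectral decay is assumed.
3. **A matching method.** With exact products by a fixed-point Hessian of word length $w$, and $M\gtrsim wd$, the bound is attained up to factors polynomial in $w$. For $w\gtrsim\log^2d$ the lower bound holds in this same model.

In this range, the penalties for stale curvature and for limited memory multiply: they are $\tau^{1/3}$ and $m^{2/3}$.

## 2 Problem Setup

We minimize a possibly nonconvex $f:\mathbb R^d\to\mathbb R$ from $x_0=0$. Time advances in ticks, and $\tau$ is a positive integer.

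- The **gradient client** carries an $M$-bit state between ticks. In one tick it chooses $(x,v)$, receives $f(x)$, $\nabla f(x)$ and the Hessian at $x$ applied to $v$, and updates its state. Its choices, including the output, are arbitrary measurable functions of its state, the current reply, the time and a free random tape.
- The **curvature client** has unlimited memory and sees the whole history. It runs one job at a time. A job returns the value, gradient and full Hessian at one point after $\tau$ ticks. The client may then overwrite the gradient client's state.

**Two oracles.** The *exact oracle* returns $\nabla^2f(x)v$ for any real $v$. The *fixed-point oracle* returns $\tilde H(x)v$ exactly for integer $v$ with $\|v\|_\infty\le2^w$. Here $\tilde H(x)$ is a rounded Hessian, specified in (A4), which a curvature job at $x$ also returns.

**Units.** We measure lengths in units of $\sqrt{\varepsilon/L}$ and values in units of $\sqrt{\varepsilon^3/L}$. Then $L=\varepsilon=1$ and $F_0=N$.

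**Algorithm 1** Split-client Newton method with a compressed factorization

1. Set $x=0$ and $k=\lceil(\tau/m)^{2/3}\rceil$. All moves below are signed to have nonpositive inner product with $\nabla f(x)$.
2. Run a curvature job at $x$. If $\lambda_{\min}(\tilde H(x))\le-k$, move a distance $k$ along a bottom eigenvector and repeat this line.
3. Otherwise send the summary of Theorem 4.1 for $P=\tilde H(x)+3kI$.
4. Repeat $k$ times, with $P$ fixed, and then return to line 2:
   - Put $g=\nabla f(x)$, $B=\tilde H(x)+I$, $s_0=s_{-1}=0$, and iterate
   $$v_j\approx P^{-1}(Bs_j+g),\qquad s_{j+1}=s_j-v_j+\big(1-(20k)^{-1/2}\big)^2(s_j-s_{j-1}).$$
   - Stop when (a) $\|Bs_j+g\|\le1/100$, or (b) $v_j\ne0$ and $v_j^\top Bv_j\le\|v_j\|^2/2$.
   - In case (a) with $\|s_j\|\le1/2$, output $x+s_j$. Otherwise move a distance $1/2$, along $s_j$ in case (a) and along $v_j$ in case (b).

If $\lceil d^2/M\rceil>\tau$, then $k=1$. In that case the curvature client performs line 4 itself and sends only the new point.

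## 3 Related Work

**Delayed and lazy Hessians.** The model is that of Chayti & Jaggi (2025) with a memory budget added. They build on Doikov et al. (2023). The closest lower bound is that of Wu et al. (2026), for unlimited memory. It is free of logarithms and holds in much smaller dimension, and it also attaches many sequential tasks to one random matrix. Our chain of hidden directions follows Carmon et al. (2020). Slowing each link with a quadratic block appears in Zhou (2026).

**Memory–query trade-offs.** Marsden et al. (2022), Blanchard et al. (2023) and Menart et al. (2026) prove such trade-offs for nonsmooth convex functions. Their oracles withhold information until a query is nearly orthogonal to a hidden matrix. Here every Hessian–vector product involves the whole Hessian, so we hide information under layers of very different magnitude. Kelner et al. (2022) studied multiscale objectives from the algorithmic side. We remove advice by running many copies, a standard device in cryptography (e.g., Chung et al., 2020).

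**Exact linear algebra.** Theorem 4.1 uses the lifting of Dixon (1982) and an integer analogue of the block projections of Eberly et al. (2006). Liu et al. (2025) stream $p$-adic digits to save space. Line 4 of Algorithm 1 adapts the dichotomy of Royer et al. (2020). Our transfer from real to integer queries adapts a lattice idea of Gribelyuk et al. (2025).

## 4 Theoretical Analysis

### 4.1 Assumptions

In the units of Section 2, we assume the following.

(A1) **Smoothness:** $\|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|$.

(A2) **Initial gap:** $f(0)-\inf f\le N$.

(A3) **Representable curvature:** $\|\nabla^2f(x)\|\le2^w$.

(A4) **Fixed-point Hessian**, for the fixed-point oracle only: $\tilde H(x)$ is symmetric, has entries in $2^{-w}\mathbb Z$, and satisfies $\|\tilde H(x)-\nabla^2f(x)\|\le2^{-w/4}$. The map $\tilde H$ is part of the instance.

**Discussion.** The point of (A4) is that rounding depends on $x$ but not on $v$. For example, a generalized linear model has Hessian $A^\top\mathrm{diag}(\alpha(x))A$. With fixed-point data, one rounds $\alpha(x)$ once and multiplies in integer arithmetic.

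### 4.2 Optimality Measure

Let $T^\star$ be the least number of ticks in which some method outputs a point with $\|\nabla f\|\le1$, with probability at least $1/2$ on every admissible instance. Throughout, $m=\min\{\tau,\lceil d^2/M\rceil\}$, and $c,C$ are positive absolute constants that may change between occurrences.

### 4.3 Upper and Lower Bounds

**Theorem 4.1 (compressed factorization).** *Let $P\in\mathbb Z^{d\times d}$ be symmetric with $I\preceq P\preceq2^bI$, where $b\ge\max\{2,\log_2d\}$ and $1\le h\le d$ are integers. There is a summary of $O(bd^2/h)$ bits with the following property. Given the summary and $g\in\mathbb Z^d$ with $\|g\|\le2^b$, one can compute $P^{-1}g$ within $2^{-b}$ using $O(h)$ products of $P$ with integer vectors whose entries have $O(b)$ bits. Only $O(bd)$ further bits are kept between products.*

**Theorem 4.2 (upper bound).** *Assume (A1)–(A4), $w\ge30$, $\max\{d,N\}\le2^w$, $\tau\le d$ and $M\ge Cwd$. With the fixed-point oracle, Algorithm 1 can be run in $M$ bits and outputs a point with $\|\nabla f\|\le1$ in time*
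$$O\Big(w^2\big(\tau+(\tau m^2)^{1/3}N\big)\Big).$$

**Theorem 4.3 (lower bound).** *Let $d\ge C$, $\tau\le d$, $M\ge d$, $w\ge C\log^2d$ and $C(\tau/m)^{2/3}\le N\le cd/\log^2d$. For the exact oracle under (A1)–(A3), and for the fixed-point oracle under (A1)–(A4),*
$$T^\star\ge\frac{c\,(\tau m^2)^{1/3}N}{\log^3d}.$$

**Interpretation.** The hard function contains a permanent unitary matrix $Q$, buried under Gaussian layers. With $M$ bits, applying $Q$ to a new vector takes about $m$ ticks. Each *stage* of the function switches on a fresh unitary $E$ and poses $\ell^2$ tasks. Each task needs about $\ell$ alternations between $E$ and $Q$. A stage therefore uses $\ell^2$ of the initial gap, and it costs either $m\ell^3$ ticks or one curvature job. Balancing $m\ell^3=\tau$ gives the rate.

The proofs are in Appendices A and B.

### 4.4 Wall-Clock Complexity

Take the fixed-point oracle with polylogarithmic $w\ge C\log^2d$. Let $M\ge Cwd$, $\tau\le d$ and $C\tau^{2/3}\le N\le cd/\log^2d$. The two bounds then give
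$$T^\star=\widetilde\Theta\left((\tau m^2)^{1/3}\,\frac{\sqrt LF_0}{\varepsilon^{3/2}}\right).$$

| Memory $M$ | $T^\star/N$, up to logarithms | Comparison |
|---|---|---|
| at most $d^2/\tau$ | $\tau$ | vanilla cubic Newton |
| $d^2/\tau^{1/4}$ | $\tau^{1/2}$ | Chayti & Jaggi |
| at least $d^2$ | $\tau^{1/3}$ | unlimited memory |

Between $d^2/\tau$ and $d^2$ bits, the best speedup over vanilla cubic Newton is $\widetilde\Theta((\tau M/d^2)^{2/3})$. In particular, a quasi-Newton or low-rank scheme holding at most $d/\tau$ vectors gives at most a polylogarithmic speedup in the worst case.

A method with no curvature client is admissible for $\tau=d$. So for $d\le M\le d^2$ and $N$ as in Theorem 4.3, every first-order method with $M$ bits needs $\widetilde\Omega(Nd^{5/3}M^{-2/3})$ queries.

## 5 Limitations and Future Work

- **Cost model.** Arithmetic and scratch space within a tick are free. Algorithm 1 uses knowledge of $L$ and $\tau$, and we make no claim about its practical speed.
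- **Oracle.** The upper bound needs exact products with a fixed-point matrix. We do not prove it for real Hessians or for individually rounded products.
- **Range.** The lower bound needs $N\lesssim d/\log^2d$, and its instances have Hessian norm as large as $2^{C\log^2d}$. Smaller dimensions and polynomially bounded Hessians are not covered. Neither theorem concerns second-order stationarity.

## 6 Conclusion

In the fixed-point model and the range of Section 4.4, delay and memory determine the optimal split-client time up to logarithms. The speedup begins at about $d^2/\tau$ bits and is complete only at about $d^2$ bits.

## A Proofs of the Upper Bounds

We use the transference theorem of Banaszczyk (1993). If the dual of a rank-$r$ lattice has no nonzero vector shorter than $\lambda$, then the lattice contains $r$ independent vectors of length at most $r/\lambda$.

### A.1 Proof of Theorem 4.1

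Put $p=2^{3b}+1$, $K=I+pP$, $s=\lceil d/h\rceil$ and $q_0=p^{3h}$. We have $\|pK^{-1}\|\le1$ and $\|pK^{-1}-P^{-1}\|\le1/p$. It suffices to approximate $pK^{-1}g$ within $2/p$.

**The summary.** The group $\mathcal G=\mathbb Z^d/K\mathbb Z^d$ has order at most $p^{2d}$ and carries the perfect pairing $(z,v)\mapsto z^\top K^{-1}v\bmod1$. If $z$ has order at least $q_0$ and $v$ is uniform in $\mathcal G$, the pairing is within $1/q_0$ of zero with probability at most $3/q_0$.

Since $p^{2d}(3/q_0)^s<1$, there is $V\in\mathbb Z^{d\times s}$ such that, for every $z\in\mathbb Z^d$,
$$\operatorname{dist}_\infty(V^\top K^{-1}z,\mathbb Z^s)\le1/q_0\ \Longrightarrow\ z\text{ has order}<q_0\ \text{ and }\ V^\top K^{-1}z\in\mathbb Z^s.\tag{1}$$
The second conclusion follows from the first, because the entries are multiples of the reciprocal of the order. Reducing the columns of $V$ modulo $K\mathbb Z^d$ gives $\|V\|\le p^3$.

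Let $\mathcal K=\{z\in\mathcal G:V^\top K^{-1}z\in\mathbb Z^s\}$. By (1), its exponent $q$ is less than $q_0$. It is the annihilator of the subgroup $V\mathbb Z^s$ of $\mathcal G$, so duality gives $q\mathcal G\subseteq V\mathbb Z^s$.

The lattice $\Lambda=\{a\in\mathbb Z^s:Va\in K\mathbb Z^d\}$ has dual $\mathbb Z^s+V^\top K^{-1}\mathbb Z^d$. By (1) and transference, there is a nonsingular $D$ whose columns lie in $\Lambda$ and have length at most $sq_0$. Every class modulo $\Lambda$ thus has a representative of length at most $s^2q_0$.

The summary consists of $V$, $q$, $D$ and the integer matrix $D^\top V^\top K^{-1}V$. Its size is $O(bsd+bhs^2)=O(bd^2/h)$.

**A pass.** Let $r=\sum_jr_jp^j$ be an integer vector written with balanced base-$p$ digits. Starting from $\kappa_0=0$, let $x_j$ be the balanced residue of $r_j+\kappa_j$ modulo $p$, and put
$$\kappa_{j+1}=(r_j+\kappa_j-Kx_j)/p.$$
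The carries are integral because $K\equiv I\pmod p$, and they have norm at most $p^4$. After $t$ products, $K\sum_{j<t}x_jp^j\equiv r\pmod{p^t}$. We take $t=Ch$, so that $p^t/2$ exceeds every integer recovered below. Digits are discarded after use, and $r_j$ is recomputed from a short description of $r$.

**Two passes.** Put $Z=p^5q_0$ and $r=qZg$. In the first pass, accumulate $D^\top V^\top\sum_jx_jp^j$ modulo $p^t$, which takes $O(bd)$ bits. It is congruent to the integer vector $(K^{-1}VD)^\top r$. Hence we recover $V^\top K^{-1}r$ exactly.

Next find $a\in\mathbb Z^s$ with $\|a\|\le s^2q_0$ and $V^\top K^{-1}(r-Va)\in\mathbb Z^s$. Such an $a$ exists because $r\in q\mathcal G$, and the condition can be checked from the summary. Then $r-Va\in\mathcal K$, so $y=qK^{-1}(r-Va)$ is an integer vector. A second pass, with right side $q(r-Va)$, produces its exact digits. Moreover,
$$\Big\|\frac{p\,y}{q^2Z}-pK^{-1}g\Big\|\le\frac{\|Va\|}{Z}\le\frac1p.$$
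Digits with $p^j\le q^2Zp^{-4}$ change $py/(q^2Z)$ by at most $1/p$. Since $\|y\|\le q^2Z$, only $O(1)$ other digit vectors are nonzero, and we keep those. ∎

### A.2 Proof of Theorem 4.2

Keep all vectors to $Cw$ binary places. By (A2) and (A3), gradients on the initial sublevel set are $2^{O(w)}$, so rounding is absorbed by the slack in the estimates below. Apply Theorem 4.1 to $2^wP$ with $b=O(w)$ and $h=\lceil C'wd^2/M\rceil\le d$. The state fits in $M$ bits. By linearity, a product with an $O(w)$-bit vector costs $O(1)$ ticks.

**Inner loop.** During line 4, $\tilde H$ changes by at most $k$. Thus $P\succeq2kI$ and $0\preceq P-B\preceq4kI$. The operator $P^{-1}B$ is self-adjoint in the $P$-inner product and has spectrum in $[-1,1]$.

Let $\mu=1/(20k)$, and let $v^+$ be the spectral component of $v$ on $[\mu,1]$. If test (b) fails for $v$, then
$$\|v\|_P^2/(9k)\le v^\top Bv\le\mu\|v\|_P^2+\|v^+\|_P^2,$$
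so $\|v\|_P^2\le20k\|v^+\|_P^2$.

On $[\mu,1]$, the recurrence for $P^{-1}(Bs_j+g)$ has characteristic roots of modulus $1-\sqrt\mu$. Therefore
$$\|v_j^+\|_P\le C(j+1)(1-\sqrt\mu)^j\|v_0\|_P+Ce/\mu,$$
where $e$ bounds the errors of one iteration in the $P$-norm. While (b) fails, the iterates stay of size $2^{O(w)}$, and (a) holds after $O(w\sqrt k)$ iterations.

**Progress.** If $x+s$ is output, then $\|\nabla f(x+s)\|\le0.01+0.5+0.005+0.125<1$.

Suppose (a) holds with $\|s\|>1/2$ and $s^\top Bs\ge0$. For $u=s/(2\|s\|)$,
$$g^\top u+\tfrac12u^\top\tilde Hu\le0.005-\big(2\|s\|-\tfrac12\big)u^\top Bu-\tfrac18\le-0.12.$$
In the remaining cases the direction has curvature at most $-1/2$, and the quadratic model falls by at least $1/16$. The model error is at most $1/48+1/800$, so every move in line 4 lowers $f$ by at least $1/30$. A move in line 2 lowers $f$ by at least $k^3/3-k^2/200$, which exceeds $k/4$.

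Hence there are $O(1+N/k)$ curvature jobs. If $\lceil d^2/M\rceil\le\tau$, each is followed by $O(wk^{3/2}h)=O(w^2\tau)$ ticks. Otherwise no further ticks are needed. ∎

## B Proof of the Lower Bound

### B.1 Preliminaries

We use two standard facts.

- **Concentration** (Meckes, 2019, Chapter 5). A $\kappa$-Lipschitz function on the unit sphere of $\mathbb R^n$ or $\mathbb C^n$, or on $U(n)$ with the Frobenius metric, deviates from its mean by $s$ with probability at most $Ce^{-cns^2/\kappa^2}$.
- **Smoothing** (Micciancio & Regev, 2007). Suppose a rank-$r$ lattice has $r$ independent vectors of length at most $\lambda$, and $s\ge\lambda\sqrt{\ln(2r(1+1/\delta))/\pi}$ with $\delta\le1/2$. For $a$ in its span, the lattice sum $\sum_ze^{-\pi\|z-a\|^2/s^2}$ is within a factor $1\pm\delta$ of a constant independent of $a$. A sample with these weights is within $s\sqrt r$ of $a$, except with probability $3\cdot2^{-r}$.

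Call a vector *fresh* if, given the past, it is uniform on the unit sphere of a subspace of $\mathbb C^n$ of dimension at least $n/2$.

**Lemma B.1.** *Let $\Gamma$ consist of at most $r$ successive fresh vectors, let $A$ be fixed, and let $s\ge1$. With probability $1-Ce^{-s}$,*
$$\|A\Gamma\|\le C\big(\|A\|_F+\|A\|\sqrt{r+s}\big)/\sqrt n.$$
*If the vectors are predictably divided into two orthonormal families $\Gamma_1,\Gamma_2$, then also $\|\Gamma_1^*A\Gamma_2\|\le C\|A\|\sqrt{(r+s)/n}$.*

*Proof.* For a fixed unit $a$, successive conditioning gives $\mathbb Ee^{\operatorname{Re}\langle z,\Gamma a\rangle}\le e^{C\|z\|^2/n}$ for all $z$. By Hsu et al. (2012), this implies $\|A\Gamma a\|\le C(\|A\|_F+\|A\|\sqrt s)/\sqrt n$ with probability $1-e^{-s}$. For fixed unit $a,a'$, the quantity $\langle\Gamma_1a,A\Gamma_2a'\rangle$ is a martingale with subgaussian increments of total variance at most $C\|A\|^2/n$. Take union bounds over nets of size $e^{Cr}$. ∎

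For symmetric $H$, let $H^\flat=2^{-\lfloor w/2\rfloor}Z$. Here $Z$ is a random symmetric integer matrix with weights $\exp(-\pi\|Z-2^{\lfloor w/2\rfloor}H\|_F^2/2^{2w/5})$. By smoothing, $\|H^\flat-H\|\le2d\,2^{-0.3w}$ except with probability $e^{-cd^2}$.

**Lemma B.2.** *Any $t\le d$ adaptive products of $H^\flat$ with integer vectors in $[-2^w,2^w]^d$ can be simulated online from $41t$ products with $H$, within total variation $e^{-d^9}$.*

*Proof.* Maintain a rational subspace $U$. Add each query to $U$. Then, while some integer vector outside $U$ is within $2^{-w/20}$ of $U$, add that vector too.

The covolume of $U\cap\mathbb Z^d$ is always at least $1$. A query multiplies it by at most $2^{2w}$, and an extra vector by at most $2^{-w/20}$. Hence $\dim U\le41t$.

The lattice $U^\perp\cap\mathbb Z^d$ is dual to the projection of $\mathbb Z^d$ on $U^\perp$. By transference, it contains a basis of $U^\perp$ with lengths at most $d2^{w/20}$. The symmetrized products of these vectors span the symmetric matrices vanishing on $U$, and have norm at most $2d^22^{w/10}$.

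Smoothing with $\delta=e^{-d^{10}}$ therefore applies to the symmetric integer matrices vanishing on $U$. Up to a common constant and a factor $1\pm\delta$, the weight of each value of $Z|_U$ depends on $H$ only through $H|_U$. The simulator queries $H|_U$ and samples from these weights, conditioned on its earlier samples. ∎

### B.2 The Hard Instance

We fix constants in this order: $B$ large, $\theta$ small, $\ell_0$ large, the constants in $F$ below, and $c_0$ small. Let $\nu\ge1$ and $S\ge20$ be integers and let $\ell\ge\ell_0$ be a power of two, with
$$\nu\ell^3\le\frac{c_0d}{\log d},\qquad \ell^2S\le\frac{c_0d}{\log^2d},\qquad \nu=1\ \text{ or }\ \nu M\le\frac{c_0d^2}{\log^2d}.\tag{2}$$
Put $n=\lfloor d/9\rfloor$, $J=\lceil\log_2d\rceil$, $p=\lfloor n/J\rfloor$, $k=\ell^2$, $\rho=1-1/\ell$ and $\rho'=1-B/\ell$.

**Indices and variables.** There are $S$ stages. Each is a run of consecutive indices $i$ with scales
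$$\lambda_i:\quad k,\ k/2,\dots,2,\ \underbrace{1,\dots,1}_{k},\ 2,\dots,k/2.$$
The first index $i_\sigma$ of stage $\sigma$ is its *clock*, and indices of scale $1$ are *tasks*. The last index is $i_{\max}\le2kS$.

A point is $X=(z,u,\xi)$. Here $z$ has one block $z_\lambda\in\mathbb R^p$ per scale, $u=(x,x')\in\mathbb C^n\times\mathbb C^n$, and $\xi\in\mathbb R^{4n}$. Remaining coordinates are unused.

**Random data.** Draw the following independently:

- in each block, a uniform orthonormal family $(e_i)$, one vector per index of that scale;
- Haar unitaries $Q,E_1,\dots,E_S$;
- a uniform unit vector $g_i\in\mathbb C^n$ for each task;
- a standard Gaussian $Jp\times8n$ matrix $G$, with blocks $G_1,\dots,G_J$ of $p$ rows.

Let $\Delta$ be diagonal, with value $\Delta_j=d^{12(J+1-j)}$ on block $j$. For a task $i$ of stage $\sigma$, put $W=E_\sigma Q$ and
$$y_i=\sqrt{1-\rho^2}\,(I-\rho W)^{-1}g_i,\qquad b_i=\sqrt\ell(1-\rho')(I-\rho'W)^{-1}g_i,$$
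$$x_i^\circ=\ell^{-2}(I-\rho W)^{-1}(I-\rho W^*)^{-1}b_i.$$

With probability $1-d^{-10}$, every task satisfies
$$\|y_i\|\le2,\quad \tfrac12\sqrt B\le\|b_i\|\le2\sqrt B,\quad|\langle y_i,Wb_i\rangle|\le2,\quad\|x_i^\circ\|\le1,\quad\operatorname{Re}\langle y_i,x_i^\circ\rangle\ge\tfrac14.\tag{3}$$
To see this, expand in powers of $W$ and use $\mathbb EW^j=0$ for $j\ne0$. The means of $\|y_i\|^2$ and $\|b_i\|^2$ are $1$ and $B/(1+\rho')$. The mean of $\langle y_i,Wb_i\rangle$ lies in $[0,\sqrt2]$. Since $x_i^\circ=\frac{1-\rho}{1+\rho}\sum_{j\in\mathbb Z}\rho^{|j|}W^jb_i$, we also have
$$\mathbb E\|x_i^\circ\|^2\le\frac{1+\rho^2}{(1+\rho)^3}<0.4,\qquad\mathbb E\langle y_i,x_i^\circ\rangle\ge\frac{1-\rho'}{(1-\rho\rho')(1+\rho)^{3/2}}>0.3.$$
Each quantity has the form $g_i^*\psi(W)g_i$. It is $C\ell$-Lipschitz in $g_i$, and its mean over $g_i$ is $C\ell^2/\sqrt n$-Lipschitz in $W$. Concentration and (2) give (3).

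**Scalar functions.** Fix the following smooth functions, with bounded derivatives of orders one to three.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\Phi(t)=t$ on $[-1,1]$, and $\Phi=0$ outside $[-2,2]$.
- $\varphi$ is nonincreasing, bounded below and zero on $[-\frac12,\frac12]$. It has $\varphi'\le-1$ on $(-\infty,-1]\cup[1,2]$.
- $\chi=1$ on $[0,1]$, and $t\chi(t)$ is concave, nondecreasing and constant for $t\ge2$.

The map $\operatorname{sat}_r(v)=\chi(\|v\|/r)v$ is the identity for $\|v\|\le r$. It is $1$-Lipschitz, is bounded by $2r$, and has $j$th derivative $O(r^{1-j})$.

Let $\zeta_i=\langle e_i,\operatorname{sat}_{r_1}(z_{\lambda_i}/\lambda_i)\rangle$, with $\zeta_0=2$ and $\zeta_i=0$ beyond $i_{\max}$. Form the vectors
$$\big(\Psi(\zeta_{i-1})(1-\Psi(\zeta_i))\big)_{i\text{ task}},\qquad\big(\Psi(\zeta_{i_\sigma})(1-\Psi(\zeta_{i_{\sigma+1}}))\big)_{\sigma\le S}.$$
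Apply $\operatorname{sat}_1$ to each and square the entries. Call the results $(\omega_i)$ and $(\omega'_\sigma)$. Define
$$\pi_i=\begin{cases}\omega_i\,\Psi\big(20\operatorname{Re}\langle y_i,\operatorname{sat}_2x\rangle\big)&\text{if $i$ is a task},\\ \Psi(\zeta_{i-1})&\text{otherwise},\end{cases}\qquad\alpha_\sigma=\omega'_\sigma\,\chi\Big(\frac{\|u\|}{r_0k}\Big)^2.$$
The objective is $\bar F=F+\frac12\|\Delta^{1/2}G(u,\xi)\|^2$, where
$$\begin{aligned}F={}&\sum_i\lambda_i\Big[C_1\varphi(\zeta_i)-\eta\,\Phi(\zeta_i)\big(\Psi(\zeta_{i+1})+\pi_i\big)\Big]+\sum_\lambda\frac{\eta\|z_\lambda\|^2}{4\lambda}+\frac{\|x\|^2}2\\&-\sum_{i\text{ task}}\omega_i\operatorname{Re}\langle b_i,\operatorname{sat}_{r_0}x\rangle+\rho k\|x'-Qx\|^2+\rho k\sum_\sigma\alpha_\sigma\|x-E_\sigma x'\|^2.\end{aligned}$$
The constant $\eta$ is small, $r_0$ and then $C_1$ are large, and $r_1=C\sqrt{i_{\max}}$.

**Lemma B.3.** *With probability $1-o(1)$, we have $\bar F(0)-\inf\bar F\le CkS$, $\|\nabla^3\bar F\|\le C$ and $\|\nabla^2\bar F\|\le2^{C\log^2d}$. Moreover, $\|\nabla\bar F\|\ge c$ wherever $\zeta_{i_{\max}}<1$.*

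*Proof.* Assume (3). With probability $1-o(1)$, also $\|G\|\le C\sqrt n$, and the submatrix of $G$ acting on $\xi$ has least singular value at least $c\sqrt n$. The gap bound follows from $\sum_i\lambda_i\le4kS$.

*Smoothness.* Consider the chain terms that contain no $\omega_i$, as functions of the variables $\lambda_i\zeta_i$. They couple only neighbors, whose scales differ by at most a factor of two. Their sum has gradient $O(\sqrt{i_{\max}})$ and second and third derivatives $O(1)$. The map $z\mapsto(\lambda_i\zeta_i)_i$ has $j$th derivative $O(r_1^{1-j})$, so the composition has bounded second and third derivatives.

By Cauchy–Schwarz, $\omega$ and $\omega'$ are bounded with bounded derivatives as maps into $\ell_1$. This handles the terms containing $\omega_i$. The last sum in $F$ is $k^3$ times a function of $(z_k/k,u/k)$ with bounded derivatives. All other terms are quadratic.

*Gradient.* Each direction in $u$ extends to a direction in $\ker G$ of comparable length. So it suffices to rule out $\|\nabla F\|<\eta/2$. Suppose this inequality holds.

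The last sum in $F$ is nondecreasing along rays in $u$. Hence $\langle\nabla_uF,u\rangle\ge\|u\|^2/3-C\|u\|$, with $C$ independent of $r_0$. This gives $\|u\|<r_0$.

Apart from the term $C_1\lambda_i\varphi'(\zeta_i)$, the partial derivative of $F$ in $\zeta_i$ is now $O(\lambda_i)$, with a constant independent of $C_1$. If $\|z_\lambda\|\ge\lambda r_1$, the gradient of the regularizer dominates the other terms. So no block is saturated. If $\zeta_i\le-1$ or $\zeta_i\in[1,2]$, the derivative along $e_i$ is below $-1$ by the choice of $C_1$.

Thus each index is either *off*, meaning $|\zeta_i|<1$, or *on*, meaning $\zeta_i>2$. All $\Psi(\zeta_i)$ are then locally constant. For an off index, the derivative along $e_i$ is at most $\eta/2-\eta(\Psi(\zeta_{i+1})+\pi_i)$. Consequently no on index follows an off index, and the first off index $i$ is a task with $\pi_i<1$. The weights are concentrated on this task and its stage $\sigma$.

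Up to a term with gradient $O(\eta)$, the dependence of $F$ on $u$ is now
$$\tfrac12\|x\|^2-\operatorname{Re}\langle b_i,x\rangle+\rho k\|x'-Qx\|^2+\rho k\|x-E_\sigma x'\|^2.$$
This is $\frac13$-strongly convex. Minimizing over $x'$ leaves $\frac{\ell^2}2\|(I-\rho W)x\|^2-\operatorname{Re}\langle b_i,x\rangle$, whose minimizer is $x_i^\circ$. So $\|x-x_i^\circ\|\le C\eta\le1/20$. By (3), $\pi_i=1$, a contradiction. ∎

The instance is $f(X)=\bar F(aX)/a^2$ for a small constant $a$. It has the same Hessians as $\bar F$, satisfies (A1), and turns the bound $\|\nabla\bar F\|\ge c$ into $\|\nabla f\|>1$. We work with $\bar F$ from now on.

**The fixed-point oracle.** Let $H_Q$ and $H_\sigma$ be the Hessians of $\rho k\|x'-Qx\|^2$ and $\rho k\|x-E_\sigma x'\|^2$. Put $H_0=H_Q+G^\top\Delta G$. Then
$$\nabla^2\bar F(X)=H_0+\sum_\sigma\alpha_\sigma H_\sigma+\text{remainder},$$
where the remainder is determined by $X$, the vectors $e_i,b_i,y_i$ and the products $H_\sigma X$.

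To define $\tilde H(X)$, replace $H_0,H_\sigma$ by $H_0^\flat,H_\sigma^\flat$, drawn once and independently. Round $\alpha_\sigma$ to $\lfloor w/2\rfloor$ binary places and the remainder to $w$ places. Then (A4) holds with probability $1-o(1)$.

For either oracle, a tick uses two products with $H_0$ or $H_0^\flat$, and two with each active $H_\sigma$ or $H_\sigma^\flat$.

### B.3 Reduction to One Stage

Fix the method's random tape, and count its output as one more query. Put
$$\tau'=\min\{\tau,\lfloor\theta\nu\ell^3/400\rfloor\},$$
and suppose the method runs for $T\le\tau'S/16$ ticks.

**The frontier.** We define an ideal run with a frontier $\iota$, initially $0$. Queries of either client are answered after replacing $\varphi(\zeta_i)$ and $\Psi(\zeta_i)$ by $0$, and $\Phi(\zeta_i)$ by $\zeta_i$, for all $i>\iota$. The frontier then advances by one, unless $\iota+1$ is a task and the query fails the *test*
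$$\operatorname{Re}\langle y_{\iota+1},\operatorname{sat}_2x\rangle\ge1/20.$$

A reply involves no $e_i$ beyond the updated frontier. If the test fails, it does not involve $y_{\iota+1}$. It involves no $E_\sigma$ or $g_i$ from a stage with $i_\sigma>\iota$.

By concentration and (2), a given query has $|\zeta_i|\ge1/2$ for a given $i>\iota$ with probability at most $Ce^{-cp/r_1^2}\le d^{-10}$. So with probability $1-o(1)$, the ideal and true runs agree, and success requires $\iota=i_{\max}$.

**Checkpoints.** The checkpoints are the multiples of $\tau'$, the moments just after a curvature delivery, and the end of the run. We count a curvature query at its delivery. There are at most $2(T+1)/\tau'+3\le S/2$ checkpoints.

A successful run therefore *crosses* at least $S/2$ stages, meaning that it passes them without a checkpoint at which the frontier lies in the stage. The gradient client completes all tasks of a crossed stage by itself.

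Fix a stage $\sigma$. Its *background* is all randomness except $E_\sigma$, $H_\sigma^\flat$ and the $g_i$ of this stage. A *start* consists of a state, a time and a frontier below $i_\sigma$. There are at most $2^Md^3$ starts. The *solo run* from a start is the ideal run of the gradient client alone for $\tau'$ ticks.

The last checkpoint before the frontier reaches $i_\sigma$ gives a start that depends only on the background. It remains to prove the following.

**Proposition B.4.** *For any start determined by the background, the solo run completes all tasks of stage $\sigma$ with probability at most $1/10+o(1)$.*

**Edges and windows.** Write $E=E_\sigma$ and $W=EQ$. Simulate products with $H_\sigma^\flat$ by Lemma B.2. After orthogonalization, products with $H_\sigma$ reveal *edges* $Ea=o$ between unit vectors. In a *forward* edge, $a$ is chosen orthogonal to the known domain and $o$ is revealed. In a *backward* edge, $o$ is chosen orthogonal to the known range and $a$ is revealed. Given the background, an edge says $W(Q^*a)=o$.

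When task $i$ begins, we reveal $g_i$ and then $b_i$. When it is completed, we reveal $y_i$. Given $g_i$, the value of $b_i$ is equivalent to the single relation
$$\rho'Wb_i=b_i-\sqrt\ell(1-\rho')g_i,$$
and similarly for $y_i$. So each of these disclosures adds at most one known direction.

To study task $i$, we report its tests as failed. This changes nothing before its completion. The tests of earlier tasks are functions of revealed vectors. Hence, given the background and the history, $W$ is uniform among unitaries satisfying the known relations, and the revealed end of each new edge is fresh.

An *operation* is the beginning of a tick or a queried edge. A solo run has at most $100\tau'$ operations, and by (2) the known domain has dimension at most $\theta n$. Divide the operations after the disclosure of $b_i$ into *windows* of length $\nu$.

Collect the forward edges of a window as columns of $A_f,O_f$, and its backward edges as columns of $A_b,O_b$. The window is *good* if
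$$\|A_f^*QO_f\|\le\tfrac14\quad\text{and}\quad\|A_b^*QO_b\|\le\tfrac14,$$
and *bad* otherwise. In a good window, the client has not carried a fresh vector through $Q$.

### B.4 The Gaussian Layers Hide Q

A *$(t,r)$-observer* adaptively chooses $v_1,\dots,v_t$ and sees the numbers $v_i^\top H_Qv_j$ as it goes. It may also request $H_Qv$ for at most $r$ vectors $v$ in the current span.

**Lemma B.5.** *Let $1\le r\le t\le cp$. For every algorithm making $t$ products with $H_0$, there is a $(t,r)$-observer such that, for every fixed $Q$ and every set $\mathcal E$ of outputs,*
$$\Pr_{\rm alg}(\mathcal E)\le\sqrt{2\Pr_{\rm obs}(\mathcal E)}+e^{-crp}.$$

*Proof.* Assume the queries $v_s\in\mathbb R^{8n}$ are orthonormal. Let $V_s$ be the span of the first $s$, and let $U_s=\Delta GV_s$. Choose $\tilde v_s\in V_s$ so that the vectors $u_s=\Delta G\tilde v_s$ are orthonormal. At step $s$, reveal $Gv_s$ and then
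$$H_0\tilde v_s=G^\top u_s+H_Q\tilde v_s.$$
These data determine $H_0v_s$. Gaussian conditioning gives two facts.

- On $U_{s-1}^\perp$, the vector $Gv_s$ is standard Gaussian. Its other coordinates are $u_i^\top Gv_s=v_s^\top H_0\tilde v_i-v_s^\top H_Q\tilde v_i$ for $i<s$.
- On $V_s^\perp$, the vector $H_0\tilde v_s$ is a standard Gaussian plus the projection of $H_Q\tilde v_s$. Its component in $V_s$ is determined by $G|_{V_s}$ and the numbers $v_i^\top H_Qv_j$.

An observer can sample everything here except the shift in the second item.

*Exceptional subspaces.* For each layer $j$, maintain a growing subspace $L_s^j\subseteq V_s$. While some $v\in V_s$ has $\operatorname{dist}(v,L^j_s)=1$ and $\|G_jv\|<d^{-5}$, add it. Afterwards,
$$\operatorname{dist}(v,L_s^j)\le d^5\|G_jv\|\quad\text{for all }v\in V_s.\tag{4}$$
Put $L_s^0=V_s$. Since $\|G_J\tilde v_s\|\le d^{-12}$, the vector $\tilde v_s$ is within $d^{-7}$ of $L_s^J$.

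The observer requests $H_Q$ on $L_s^J$ and replaces $\tilde v_s$ in the shift by its projection on $L_s^J$. Since $\|H_Q\|\le d$, each Gaussian mean changes by at most $d^{-6}$. The likelihood ratio therefore has second moment at most $2$. The observer gives up if $\dim L_s^J>r$. By Cauchy–Schwarz, it suffices to show that $\dim L_t^J>r$ has probability at most $e^{-crp}$ in the true process.

*Halving.* Put $t_j=\max\{2^{-j}t,r\}$. We show that $\dim L_t^{j-1}\le t_{j-1}$ implies $\dim L_t^j\le t_{j-1}/2$, except with probability $e^{-crp}$. This suffices because $t_J=r$. Stop the process if a revealed restriction of $G$ has norm above $d^2$, which has probability at most $e^{-d^3}$.

Let $Z_s=G_jL_s^{j-1}$. Every unit vector $\Delta Gv\in U_s$ has its $j$th block within $d^{-5}$ of $Z_s$. For $j=1$ this is immediate. For $j>1$, apply (4) to $\|G_{j-1}v\|\le1/\Delta_{j-1}$.

Let $h_s$ be the projection of $G_jv_s$ on $Z_{s-1}^\perp$. Given the past, it is Gaussian on that space, with mean of norm at most $d^{-3}$ and covariance between $(1-d^{-10})I$ and $I$. Its density is at most twice that of $\mathcal N(0,(1+1/p)I)$.

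Let $\hat K_s=[h_1,\dots,h_s]$ and $K=[G_jv_1,\dots,G_jv_t]$. Since $Z_{s-1}\subseteq G_jV_{s-1}$, the matrices $\hat K_t$ and $K$ differ by a unit triangular factor. Define
$$D_s=\log\det\big(I+(\hat K_s^\top\hat K_s)^{-1}\big).$$
Let $P$ project on the orthogonal complement of $G_jV_{s-1}$, and put $A=(I+\hat K_{s-1}\hat K_{s-1}^\top)^{-1}-P$. The determinant update formulas give
$$e^{D_s-D_{s-1}}=1+\frac{1+h_s^\top Ah_s}{\|Ph_s\|^2},\qquad0\preceq A\preceq I,\qquad\operatorname{tr}A\le D_{s-1}.$$

Under the comparison Gaussian, the numerator and denominator are independent. Since $P$ has rank at least $0.9p$, we have $\mathbb E\|Ph_s\|^{-2i}\le(2/p)^i$ for $i\le q:=\lfloor p/20\rfloor$. The binomial expansion yields
$$\mathbb E\big[e^{q(D_s-D_{s-1})}\mid\text{past}\big]\le2\,\mathbb E_{\rm comp}\,e^{(1+h_s^\top Ah_s)/10}\le e^{1+D_{s-1}}.$$
Stopping when $D_s>t_{j-1}$ gives
$$\Pr(D_t>t_{j-1})\le e^{-qt_{j-1}+t(1+t_{j-1})}\le e^{-crp}.$$

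Suppose $D_t\le t_{j-1}$. The matrix $K-\hat K_t$ has rank at most $t_{j-1}$. Interlacing of singular values and equality of the Gram determinants give
$$\det\big(I+(K^\top K)^{-1}\big)\le(1+d^4)^{t_{j-1}}e^{D_t}\le d^{5t_{j-1}}.$$
The vectors added to $L^j$ span unit volume, and their images under $G_j$ have norm below $d^{-5}$. So the same determinant is at least $d^{10\dim L_t^j}$. This proves the halving. ∎

**Lemma B.6.** *Let $Q$ be Haar in a dimension between $n/2$ and $n$. An algorithm adaptively enlarges a left subspace $\mathcal L$ and a right subspace $\mathcal R$ to dimensions at most $t\le cn$, and always sees $\Pi_{\mathcal L}Q\Pi_{\mathcal R}$. At most $2r$ times, it may request $Qx$ for $x\in\mathcal R$ or $Q^*x'$ for $x'\in\mathcal L$, and the answer joins the opposite subspace. Except with probability $e^{-crn}$, the final $\Pi_{\mathcal L}Q\Pi_{\mathcal R}$ has at most $3r$ singular values above $1/20$.*

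*Proof.* The transcript is unchanged if $Q$ is multiplied on the left by a unitary fixing $\mathcal L$ pointwise, or on the right by one fixing $\mathcal R$ pointwise. The conditional law of $Q$ has the same invariance. So a newly chosen direction contributes a row or column that is conditionally centered and subgaussian with variance $C/n$.

Write the final matrix in the orthonormal bases built along the way. Let $Y$ be obtained by zeroing the entries first revealed by requests. This is a change of rank at most $2r$.

For fixed $Z$ with $\|Z\|_F=1$, the martingale $\operatorname{Re}\langle Z,Y\rangle$ is subgaussian with variance $C/n$. Such $Z$ of rank at most $r$ have a $1/4$-net of size $e^{Crt}$. Hence $\operatorname{Re}\langle Z,Y\rangle<\sqrt r/20$ for all of them, except with probability $e^{Crt-crn}$. The $r$th singular value of $Y$ is then below $1/20$. ∎

### B.5 Bounded Memory Makes Windows Good

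**Lemma B.7.** *For any start determined by the background, each window of each task is bad with probability at most $2d^{-10}$.*

*Proof.* If $\nu=1$, the window has at most one edge, and concentration suffices. Otherwise let $r=\lceil CM/p\rceil$ and $K=C'r$ for large integer constants $C,C'$.

First fix a deterministic start. Let $\beta$ be the conditional probability, at the beginning of the window, that it will be bad. Put $\beta=0$ if the window is never reached.

Condition on the data of all stages: every $e_i,g_i,b_i,y_i,Qb_i,Qy_i$, every $E_{\sigma'}$, and the roundings $H_{\sigma'}^\flat$ of the other stages. Let $\mathcal T$ be the span of all $b_i,y_i$, so $\dim\mathcal T\le2kS$. These data depend on $Q$ only through $Q|_{\mathcal T}$. Thus $Q$ is still Haar from $\mathcal T^\perp$ to $(Q\mathcal T)^\perp$, and $G$ is independent of it.

Consider an algorithm that knows these data. It performs the solo run up to the window. It then performs $K$ independent continuations through the window, sampling the fresh end of each edge itself, and outputs all their edges. Given the common history, all $K$ copies are bad with probability $\beta^K$.

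This algorithm needs only products with $H_0$ and $H_0^\flat$. By Lemma B.2 and (2), it can be simulated with $t=O(\tau'+K\nu)\le cp$ products with $H_0$.

Let $\Gamma$ collect the fresh vectors of all forward edges in all copies, and $\Gamma'$ those of all backward edges. By Lemma B.1, except with conditional probability $e^{-cn}$,
$$\|\Gamma\|,\ \|\Gamma'\|\le C,\qquad\|\Pi_{\mathcal T}\Gamma\|,\ \|\Pi_{Q\mathcal T}\Gamma'\|\le1/20.\tag{5}$$
Let $\mathcal E$ be the event that (5) holds and all copies are bad.

A $(t,r)$-observer is an algorithm as in Lemma B.6 for $Q|_{\mathcal T^\perp}$: it places the projections of $x$ and $x'$ in $\mathcal R$ and $\mathcal L$. At the end, add the projections of all output vectors $o$ and $a$ in the same way. Except with probability $e^{-crn}$, the resulting compression is within $1/20$ of a contraction $Y$ of rank at most $3r$.

Under (5), a bad copy $j$ then has $\|Y\Gamma_j\|\ge1/10$ or $\|Y^*\Gamma'_j\|\ge1/10$. So $\mathcal E$ would imply
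$$K/100\le\|Y\Gamma\|_F^2+\|Y^*\Gamma'\|_F^2\le Cr,$$
which is false for large $C'$. Lemma B.5 and Jensen's inequality now give $\Pr_{\rm alg}(\mathcal E)\le e^{-crp}$. Therefore
$$\Pr(\beta\ge d^{-10})\,\big(d^{-10K}-e^{-cn}\big)\le e^{-crp}.$$
By (2), $K\log d$ is a small multiple of $n$. It follows that $\Pr(\beta\ge d^{-10})\le e^{-c'rp}\le2^{-2M}$. A union bound over the $2^Md^3$ starts completes the proof. ∎

### B.6 A Task Needs Many Windows

**Lemma B.8.** *Each task is completed within $\lfloor\theta\ell\rfloor$ windows with probability at most $1/20$.*

*Proof.* Drop the index $i$, and restrict all expectations to the event that the task begins. In this proof, $C$ does not depend on $B$ or $\theta$.

At a given moment, let $\mathcal F$ denote the background and the history. Let $W_0$ be the known partial isometry, with domain $\mathcal V$ and range $\mathcal O$ of dimension $t\le\theta n$. Put $R=(I-\rho W_0)^{-1}$.

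The conditional law of $W-W_0$ is invariant under multiplication by a phase. Hence $\mathbb E[(I-\rho W)^{-1}\mid\mathcal F]=R$, and once $g$ is revealed,
$$Y:=\mathbb E[y\mid\mathcal F]=\sqrt{1-\rho^2}\,Rg.$$
We show that this martingale stays small. Since $\|y\|^2\le2\ell$ always, events of probability $O(d^{-10})$ are negligible below.

*Resolvent bounds.* Direct multiplication gives
$$R+R^*-I=(1-\rho^2)R^*R+\rho^2R^*\Pi_{\mathcal V^\perp}R.\tag{6}$$
The same identity holds with $R^*,\mathcal O$ in place of $R,\mathcal V$. For $o\perp\mathcal O$ we have $o^*Ro=\|o\|^2$, so
$$\|R\Pi_{\mathcal O^\perp}\|,\ \|\Pi_{\mathcal V^\perp}R\|\le\sqrt\ell,\qquad\|\Pi_{\mathcal V^\perp}R\Pi_{\mathcal O^\perp}\|\le1.\tag{7}$$

The trace of $(I-\rho W)^{-1}-I$ has mean zero and, by concentration, is subgaussian at scale $\ell^2$. Conditional expectation preserves this. So $|\operatorname{tr}(R-I)|\le\theta n$ except with probability $d^{-10}$, and likewise for $R'=(I-\rho'W_0)^{-1}$.

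Take traces in (6) and its counterpart. Since $R-I$ vanishes on $\mathcal V^\perp$ and has range in $\mathcal O$, we obtain
$$\|(R-I)\Pi_{\mathcal O^\perp}\|_F^2,\ \|\Pi_{\mathcal V^\perp}(R-I)\|_F^2\le3\theta n,\qquad(1-\rho^2)\|R\|_F^2\le(3\theta+2/\ell)n.\tag{8}$$
Finally, put $\phi=\|\Pi_{\mathcal V^\perp}Rg\|$. By (6), $\phi^2\le g^*(R+R^*-I)g=\mathbb E[\|y\|^2\mid\mathcal F]$. Thus $\mathbb E\phi^2\le1$.

*Adding edges.* Suppose new relations $WV=O$ are revealed, where $V$ and $O$ have orthonormal columns in $\mathcal V^\perp$ and $\mathcal O^\perp$. Let $R_+$ be the new resolvent and $\gamma=V^*R_+g$. The resolvent identity gives
$$Y_+-Y=\rho\sqrt{1-\rho^2}\,RO\gamma,\qquad\gamma=V^*Rg+\rho V^*RO\gamma.\tag{9}$$

*Revealing $g$ and $b$.* After $g$ is revealed, (8) gives $\mathbb E\|Y\|^2\le C(\theta+1/\ell)$.

By (9), revealing $b$ changes $Y$ along $h=R\Pi_{\mathcal O^\perp}Wb$. Before $g$ is revealed, the conditional second moment of $Wb$ is $\frac{B}{(1+\rho')n}(R'+R'^*-I)$. The compression of $R'+R'^*-I$ to $\mathcal O^\perp$ is the identity, and its trace on $\mathcal O$ is at most $3\theta n$. Since
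$$h-Wb=(R-I)\Pi_{\mathcal O^\perp}Wb-\Pi_{\mathcal O}Wb,$$
we get $\mathbb E\|h-Wb\|^2\le C\theta B$ from (8).

Let $\hat h$ be a unit vector along $h$. By (3), $\mathbb E|\langle\hat h,y\rangle|^2\le C(\theta+1/B)$. Also $\|Y_+-Y\|=|\mathbb E[\langle\hat h,y-Y\rangle\mid\mathcal F_+]|$. So after $b$ is revealed,
$$\mathbb E\|Y\|^2\le C(\theta+1/B+1/\ell).$$

*One window.* Here $V=Q^*[A_f,A_b]$ and $O=[O_f,O_b]$, and the columns of $O_f$ and $V_b$ are fresh. Let $\delta=C\sqrt{(\nu+\log d)/n}$. By (2), $\delta\sqrt\ell$ is a small constant. Lemma B.1, (7) and (8) give, except with probability $O(d^{-10})$,
$$\|(R-I)O_f\|,\ \|V_b^*(R-I)\|\le\tfrac14,\qquad\|V_b^*RO_f\|\le\delta,\qquad\|V_b^*Rg\|\le\delta\phi.$$
By Lemma B.7 we may assume the window is good. Then both diagonal blocks of $V^*RO$ have norm at most $1/2$. Also $\|V_f^*RO_b\|\le1$ by (7). So (9) implies
$$\|\gamma_f\|\le\phi+\tfrac12\|\gamma_f\|+\|\gamma_b\|,\qquad\|\gamma_b\|\le\delta\phi+\delta\|\gamma_f\|+\tfrac12\|\gamma_b\|.$$
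Hence $\|\gamma_f\|\le3\phi$ and $\|\gamma_b\|\le8\delta\phi$, which gives
$$\|RO\gamma\|\le2\|\gamma_f\|+\sqrt\ell\|\gamma_b\|\le7\phi.$$
Each window therefore has $\mathbb E\|Y_+-Y\|^2\le100/\ell$.

*Conclusion.* Martingale increments are orthogonal. After $\lfloor\theta\ell\rfloor$ windows, we still have $\mathbb E\|Y\|^2\le C(\theta+1/B+1/\ell)$. By Doob's inequality and the choice of constants, $\|Y\|<1/160$ throughout, except with probability $1/25$.

Passing the test requires $|\langle y,\hat x\rangle|\ge1/80$ for the query direction $\hat x=x/\|x\|$. The map $W\mapsto\langle y,\hat x\rangle$ is $2\ell^{3/2}$-Lipschitz. Conditional concentration gives $|\langle y-Y,\hat x\rangle|<1/160$, except with probability $Ce^{-cn/\ell^3}\le d^{-10}$ per query. ∎

### B.7 Proof of Theorem 4.3

If a solo run completes all $k$ tasks, at least half of them use at most $200\tau'/k\le\nu\lfloor\theta\ell\rfloor$ operations. Lemma B.8 and Markov's inequality prove Proposition B.4.

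By Markov's inequality again, at least $S/2$ stages are crossed with probability at most $1/5+o(1)$. The random instance satisfies (A1), (A3) and (A4), and has gap at most $C\ell^2S$, with probability $1-o(1)$. Therefore $T^\star>\tau'S/16$ whenever (2) holds and $C\ell^2S\le N$.

For a small constant $c_1$, take
$$\nu=\Big\lceil\frac{c_1m}{\log^2d}\Big\rceil,\qquad S=\Big\lfloor\frac{c_1N}{\ell^2}\Big\rfloor,$$
where $\ell$ is the least power of two that is at least $\max\{\ell_0,\ c_1(\tau/(m\log d))^{1/3}\}$. The hypotheses of the theorem give (2) and $S\ge20$. Finally,
$$T^\star\ge cN\min\{\tau/\ell^2,\ \nu\ell\}\ge\frac{c\,(\tau m^2)^{1/3}N}{\log^3d}.\qquad∎$$
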